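# On Optimal Disturbance Propagation in Vehicular Platoons with Bounded Inputs and Limited Communication Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest worst-case spacing error that distributed control can guarantee in a constant-spacing platoon with bounded inputs. The platoon consists of a leader and $n$ double integrators that start in formation and use exact relative measurements. In each sampling period a vehicle hears from $r$ vehicles ahead and $b\le r$ vehicles behind. In units of the disturbance bound, let $A$ bound the acceleration of the leader and let $U$ bound the inputs. Suppose that $2k-1<U-A<2k+1$ for an integer $k\ge1$. For $b\ge1$, the optimum over all protocols, including nonlinear, heterogeneous and time-varying ones, has order $1+(n/r^2)(r/b)^{2^{1-k}}$. For $b=0$, and also for linear protocols with any $b$, it has order $1+n^{2^k/(2^k-1)}/r^2$. For fixed ranges, nonlinear bidirectional control therefore attains order $n$, whereas linear or look-ahead control attains only $n^2,n^{4/3},n^{8/7},\dots$, depending on the input bound. The result also gives the order of the least communication range that permits $\mathcal L_\infty$ string stability. The lower bounds extend to delay-free protocols with bounded gains.

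## 1 Introduction

A platoon with constant spacing must keep every gap close to its set value while the leader maneuvers and disturbances act on all followers. It is called $\mathcal L_\infty$ string stable if the peak spacing error has a bound that does not depend on the number of vehicles.

This is hard to achieve with relative measurements and local communication. Seiler et al. (2004) and Barooah and Hespanha (2005) proved negative results for linear nearest-neighbor control. Yadlapalli et al. (2006) showed that, for identical linear controllers on undirected graphs, the number of neighbors must grow with the platoon. Middleton and Braslavsky (2010) treated heterogeneous linear controllers with limited forward and backward ranges. Farnam and Sarlette (2018) proved that identical sampled controllers with fixed ranges, even nonlinear ones, incur a peak error of order at least $n$. They also raised the question of how much nonlinear design can gain over linear design.

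For string unstable platoons, the issue is how fast the error must grow. Asymmetric coupling (Herman et al., 2017) and heterogeneous dynamics (Pates, 2024) improve the scaling of particular linear designs. Mudhangulla and Anubi (2026) studied $r$-predecessor protocols through a local frequency-domain criterion. Trakas et al. (2026) handled input constraints using a velocity-dependent spacing policy.

Our starting point is the work of Wu et al. (2022). For a high-gain nonlinear protocol that uses $r$ predecessors and one follower, they bounded the effect of disturbances on the peak spacing error by $O(\sqrt{\lceil n/r\rceil})$ for fixed $n$. The constant in that bound depends on $n$ and $r$, the control effort is unrestricted, and delays are left for future work. It thus remains to find what a given communication range is worth when information travels at finite speed and the actuators are limited.

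This paper answers that question for double integrators with exact relative measurements and zero initial errors. With the notation of the abstract, the optimal peak error has order

$$
1+\frac{n}{r^2}\,\rho_k(n,r,b),\qquad
\rho_k(n,r,b):=\begin{cases}(r/b)^{2^{1-k}},&1\le b\le r,\\[2pt] n^{1/(2^k-1)},&b=0.\end{cases}
\tag{1}
$$

For linear protocols that respect the input bound, the order is given by (1) with $b=0$, whatever the actual backward range. The values of $U$ for which $U-A$ is an odd integer are excluded, since the exponents jump there.

The term $1+n/r^2$ reflects the finite speed of information, which is the mechanism used by Farnam and Sarlette (2018). Our contribution is the factor $\rho_k$, with matching upper and lower bounds. It shows that the input bound determines the *exponent* of disturbance propagation. It also shows that, for fixed ranges, nonlinearity and backward communication together reduce the error by a power of $n$, although neither improves its order alone. Nonlinear feedback was already known to outperform linear feedback in some peak-to-peak problems (Stoorvogel, 1995).

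The lower bound uses indistinguishable disturbances on successively shorter time scales, an idea we take from gradient clock synchronization (Fan and Lynch, 2006). The upper bound uses a multigrid-like hierarchy of overlapping groups of vehicles. Its key ingredient is a nonlinear rule that adds a level to the hierarchy at almost no cost in input magnitude.

Section 2 collects two elementary tools and Section 3 describes the model. Section 4 proves (1), and Section 5 derives the consequences for string stability.

## 2 Preliminaries

We write $|\cdot|_\infty$ for the maximum norm, $\|f\|$ for the essential supremum of $|f|$, and $s_+:=\max\{s,0\}$. The projection onto $[-h,h]$ is $\operatorname{sat}_h$. A power of two may have a negative exponent. Inputs, disturbances and deviations vanish at negative times.

For integers $t$ and $T\ge1$, define the average

$$
\langle f\rangle_{t,T}:=\frac1{T^2}\int (T-|s-t|)_+\,f(s)\,\mathrm ds .
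$$

Integration by parts gives

$$
\langle \ddot f\rangle_{t,T}=\frac{f(t+T)-2f(t)+f(t-T)}{T^2}. \tag{2}
$$

If $T'$ divides $T$, the triangular weight equals its own piecewise linear interpolant on the grid $t+T'\mathbb Z$. Hence $\langle f\rangle_{t,T}$ is a convex combination of the averages $\langle f\rangle_{t+mT',T'}$ with integers $|m|<T/T'$. In particular,

$$
\max_{|m|<T/T'}\langle f\rangle_{t+mT',T'}\ \ge\ \langle f\rangle_{t,T}. \tag{3}
$$

For sequences, $z$ denotes the unit delay, and $H:=(z+z^2)/2$. The next lemma provides a delayed predictor whose gain is close to one.

**Lemma 1.** *Let $T\ge1$ be an integer and let $\varepsilon\in(0,1]$. Put $N:=\lceil (T+\frac32)/\varepsilon\rceil$, $\varepsilon':=(T+\frac32)/N\le\varepsilon$, and*

$$
\Pi_{T,\varepsilon}:=z^T+\varepsilon'(z^T-z^{T+N}).
$$

*Then $1-H\Pi_{T,\varepsilon}=(1-z)^2Q$, where $Q$ is a polynomial whose coefficients are nonnegative and sum to at most $14T^2/\varepsilon$.*

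*Proof.* The coefficient of $z^m$ in $z^a/(1-z)^2$ is $(m-a+1)_+$. Hence the coefficient of $z^m$ in $(1-H\Pi_{T,\varepsilon})/(1-z)^2$ is $m+1$ for $0\le m\le T$, is $\varepsilon'(N+T+\frac12-m)$ for $T<m\le T+N$, and is zero afterwards. The sum is at most $(T+\frac32)(T+N+1)\le \frac52T\cdot\frac{11}2T/\varepsilon$. $\square$

## 3 Problem formulation

Consider vehicles $0,\dots,n$ with dynamics

$$
\dot p_i=v_i,\qquad \dot v_i=u_i+w_i,\qquad u_0=0 .
$$

Here $w_0$ is the acceleration of the leader. For $i\ge1$, $u_i$ and $w_i$ are the input and the disturbance per unit mass. The gap $x_i:=p_{i-1}-p_i$ has the constant set value $e_i$.

The platoon starts in formation, that is, $x_i(0)=e_i$ and $v_i(0)=v_0(0)$. The deviations $y_i(t):=p_i(t)-p_i(0)-v_0(0)t$ then satisfy

$$
\ddot y_i=u_i+w_i,\qquad y_i(0)=\dot y_i(0)=0,\qquad x_i-e_i=y_{i-1}-y_i. \tag{4}
$$

We take the sampling period $\tau$ as the unit of time and the bound $W$ on the followers' disturbances as the unit of acceleration. Spacing errors are thus measured in units of $W\tau^2$. Given $A\ge0$, a measurable signal $w$ is *admissible* if $\|w_0\|\le A$ and $\|w_i\|\le1$ for $i\ge1$.

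Fix integers $1\le r\le n$ and $0\le b\le r$, and call the interval $[\kappa,\kappa+1)$ slot $\kappa$. At the start of each slot, vehicle $i$ learns how the vehicles $i-r,\dots,i+b$ moved relative to it during the previous slot. It also learns everything they knew during that slot. The information that can reach it is indexed by

$$
K(i,\kappa):=\{(j,\kappa'):\ 0\le j\le n,\ \ 0\le\kappa'<\kappa,\ \ -r(\kappa-\kappa')\le j-i\le b(\kappa-\kappa')\}.
$$

**Definition 1.** A *protocol* specifies, for each $i\ge1$ and $\kappa\ge0$, a bounded measurable input $u_i$ on slot $\kappa$. This input is an arbitrary function of the restrictions of $y_j-y_i$ to slot $\kappa'$, for $(j,\kappa')\in K(i,\kappa)$. The protocol is *linear* if all these functions are linear. It is *feasible* if $\|u_i\|\le U$ for all $i$ and all admissible $w$. Its *peak error* is

$$
\gamma:=\sup_{w\text{ admissible}}\ \max_{1\le i\le n}\|x_i-e_i\|.
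$$

The infimum of $\gamma$ over feasible protocols is denoted by $\Gamma$, and the infimum over feasible linear protocols by $\Gamma_{\rm lin}$.

A protocol may depend on the vehicle index, on time and on all parameters. Memory and message size are unrestricted. A linear law followed by a saturation counts as a nonlinear protocol. The communication pattern of Wu et al. (2022) is $b=1$.

We say that a quantity depending on $w$ is *known to* $(i,\kappa)$ if it is a function of the restrictions of $w_j-w_i$ to slot $\kappa'$, for $(j,\kappa')\in K(i,\kappa)$. The next lemma is the usual reduction for partially nested information (Ho and Chu, 1972).

**Lemma 2.** *(a) If $(j,\kappa')\in K(i,\kappa)$, then whatever is known to $(j,\kappa')$ is known to $(i,\kappa)$.*

*(b) A map $w\mapsto u$ with $u_0=0$ is generated by a protocol if and only if, for all $i$ and $\kappa$, the input $u_i$ on slot $\kappa$ is known to $(i,\kappa)$. Linear maps correspond to linear protocols.*

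*Proof.* If $(l,\kappa'')\in K(j,\kappa')$, then both $(l,\kappa'')$ and $(j,\kappa'')$ lie in $K(i,\kappa)$. Since $w_l-w_j=(w_l-w_i)-(w_j-w_i)$, this proves (a). The same argument applies to position data.

For (b), use induction on $\kappa$. Suppose that each input before slot $\kappa$ is a function of its vehicle's position data, and also of its disturbance data. Let $(j,\kappa')\in K(i,\kappa)$. By (a), either kind of data at $(i,\kappa)$ determines $u_j-u_i$ on $[0,\kappa'+1)$. By (4), the two kinds of data at $(i,\kappa)$ then determine each other. They do so linearly if the earlier inputs are linear. $\square$

Our lower bounds also cover continuous-time laws without delay. A *delay-free protocol* has the form

$$
u_i=F_i(t,\zeta_i),\qquad \dot\xi_i=G_i(t,\zeta_i),\qquad \zeta_i:=(y_j-y_i,\ \dot y_j-\dot y_i,\ \xi_j)_{i-r\le j\le i+b},
\tag{5}
$$

with $F_0=0$ and fixed initial controller states. The maps $F_i$ and $G_i$ are measurable and locally bounded in $t$, and 1-Lipschitz in $\zeta_i$ for the maximum norm. The protocol is linear if these maps are linear in $\zeta_i$ and $\xi(0)=0$. Feasibility and peak error are defined as before.

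**Remark 1.** Any fixed Lipschitz constant can be reduced to 1 by rescaling $\xi$ and choosing the time unit $\tau$ small enough. For example, (5) includes the protocol of Wu et al. (2022) with identical linear formation maps and fixed gains, followed by a saturation at $\pm U$.

## 4 Main results

We first prove two lemmas on the speed of information. They are followed by the lower bound, the matching construction and the main theorem.

**Lemma 3.** *Consider a protocol or a delay-free protocol. Let $w$ and $\tilde w$ coincide before an integer time $t_0\ge0$ and satisfy $|\tilde w-w|_\infty\le2$. Let $T\ge1$ be an integer. Suppose that on $[t_0,t_0+T]$ the function $\tilde w_j-w_j$ is the same for all vehicles $j$ with $-16rT\le j-i\le16bT$. Then $|\tilde u_i-u_i|\le2^{-16T}$ almost everywhere on that interval.*

*Proof.* For a protocol, Lemma 2 gives $\tilde u_i=u_i$ on the interval.

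For (5) we use an iteration in the manner of Lieb and Robinson (1972). Put $h:=16T$. Let $\ddot\varphi$ be the common difference, with $\varphi(t_0)=\dot\varphi(t_0)=0$, and set

$$
\Delta_j:=(\tilde y_j-y_j-\varphi,\ \ \dot{\tilde y}_j-\dot y_j-\dot\varphi,\ \ \tilde\xi_j-\xi_j).
$$

Let $D_m(t)$ be the maximum of $|\Delta_j(t)|_\infty$ over $-rm\le j-i\le bm$, and let $D(t)$ be the maximum over all $j$. The function $\varphi$ cancels in each $\zeta_j$, so

$$
D_m(t)\le2\int_{t_0}^tD_{m+1}\quad(m\le h),\qquad D(t)\le\int_{t_0}^t(2D+4).
$$

The second inequality gives $D\le2e^{2T}$. Iterating the first one $h$ times gives

$$
|\tilde u_i-u_i|\le2D_1\le4e^{2T}\frac{(2T)^h}{h!}\le4\Big(\frac{e^{9/8}}8\Big)^h\le2^{-h}.\qquad\square
$$

**Lemma 4.** *Every protocol and every delay-free protocol has $\gamma\ge2^{-16}(1+n/r^2)$.*

*Proof.* Compare $w_1\equiv-1$ with $\tilde w_1\equiv1$, all other disturbances being zero. On $[0,\frac15]$ we have $|\tilde u_1-u_1|\le1$. Indeed, for a protocol the two inputs agree, and for (5) the argument above with $\varphi=0$ gives $D\le e^{2t}-1\le\frac12$. The two values of $x_1(\frac15)$ thus differ by at least $\frac1{50}$, so $\gamma\ge\frac1{100}$. This suffices if $n<32r$.

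Otherwise let $T:=\lfloor n/(32r)\rfloor\ge n/(64r)$. Compare $w=0$ with the signal $\tilde w_0=0$, $\tilde w_j\equiv1$ for $j\ge1$. Lemma 3 gives $\tilde y_n(T)-y_n(T)\ge T^2/4$, while the leader's motion is unchanged. Hence $2n\gamma\ge T^2/4$, and $\gamma\ge2^{-15}n/r^2$. Together with $\gamma\ge\frac1{100}$, this proves the claim. $\square$

The input bound enters through the following mechanism. Suppose that a vehicle accelerates at rate $a$ for a while. A vehicle somewhat behind it, whose disturbance is $-1$, needs an input of about $a+1$ to keep up. If the disturbances around the second vehicle all switch to $+1$, relative measurements do not reveal the switch for some time. During that shorter time it accelerates at rate about $a+2$. The argument can then be repeated.

**Proposition 1.** *Let $k\ge1$ be an integer, let $\delta\in(0,1]$, and let $U\le A+2k+1-\delta$. There is $c_1>0$, depending only on $A$ and $\delta$, such that every feasible protocol and every feasible delay-free protocol satisfies*

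$$
\gamma\ge c_1\Big(1+\frac n{r^2}\rho_k(n,r,b)\Big).
$$

*If the protocol is linear, the same holds with $\rho_k(n,r,0)$.*

*Proof.* We may assume $\gamma<\infty$.

*Step 1: scales.* Let $\bar n\in(n/2,n]$, $\bar r\in[r,2r)$ and $\eta_0\in(\delta/8,\delta/4]$ be powers of two. Let $\bar\gamma$ and $M_0$ be the least powers of two satisfying

$$
\bar\gamma\ge\max\{\gamma,\,1+n/r^2\},\qquad M_0\ge3(A+1)/\eta_0 .
$$

By Lemma 4, $\bar\gamma\le2^{17}\gamma$, so it suffices to bound $\bar\gamma$ from below. For $j\ge1$, put $\eta_j:=2^{-j}\eta_0$, $M_j:=4^jM_0$ and $\theta_j:=\eta_j/(8M_j)$. Define the powers of two

$$
T_1:=\frac{\bar n}{128\bar r},\qquad \ell_j:=\frac{\theta_jT_j^2}{\bar\gamma},\qquad T_{j+1}:=\frac{\ell_j}{64\bar r},\qquad \sigma_j:=\frac{\ell_j}{512\,\bar r\,T_j}.
$$

Since $\theta_{j+1}=\theta_j/8$, substitution gives

$$
\sigma_{j+1}=\sigma_j^2,\qquad T_{j+1}=8\sigma_jT_j,\qquad \ell_j\ge r^2\bar\gamma\,\sigma_j^2,\qquad \frac{c_0n}{r^2\bar\gamma}\le\sigma_1\le2^{-16},
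\tag{6}
$$

where $c_0:=2^{-19}\theta_1$. In particular, $\sigma_j$, $T_j$ and $\ell_j$ are decreasing.

We will show that the following is impossible:

$$
\ell_k\ge1,\ \text{ and either }\ \ell_k\ge32bT_k\ \text{ or the protocol is linear.}
\tag{7}
$$

Assume (7). For $j\le k$ we then have $\ell_j\ge1$ and $T_j^2\ge1/\eta_j$. Thus $\ell_j$ and $T_j$ are integers, and $2^{-32T_j}\le T_j^{-2}\le\eta_j$. For $j<k$, $T_{j+1}$ divides $T_j$. If $\ell_k\ge32bT_k$, then $\ell_j\ge32bT_j$ for all $j\le k$. Moreover,

$$
\sum_{j=1}^k3M_j\ell_j\le\sum_{j=1}^k\eta_j\frac{T_1^2}{\bar\gamma}\le\frac{\bar n}4 .
\tag{8}
$$

By (2) and (4), every admissible $w$ satisfies

$$
|\langle\ddot y_i\rangle_{t,T}-\langle\ddot y_l\rangle_{t,T}|\le4\bar\gamma\,|i-l|/T^2 .
\tag{9}
$$

Say that $(i,T)$ *reaches* $a$ if $\langle\ddot y_i\rangle_{t,T}\ge a$ for some admissible $w$ and some integer $t\ge T$.

*Step 2: an unobserved switch.* Let $J=\{l:|l-i|<\ell\}$ be a set of followers. Suppose that an admissible $w$ equals $-1$ on $J\times[t-T,t+T]$, where $t\ge T$, and that $\langle u_i\rangle_{t,T}\ge a$. We claim that if $T'$ divides $T$ and $64\bar rT'\le\ell$, then

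$$
(i,T')\ \text{ reaches }\ a+1-2^{-32T'}. \tag{10}
$$

By (3), $\langle u_i\rangle_{t',T'}\ge a$ for some subinterval $[t'-T',t'+T']$. Change $w$ to $+1$ on $J\times[t'-T',t'+T']$. Lemma 3 applies to this interval of length $2T'$, because $32bT'\le32rT'<\ell$. So $u_i$ changes there by at most $2^{-32T'}$, which proves (10).

To start the induction, take $w_0\equiv A$ and $w_l\equiv-1$ for $l\ge1$, and put $i_1:=\bar n/2$. If $T$ is a large multiple of $T_1$, then (9) with $l=0$ gives $\langle u_{i_1}\rangle_{T,T}\ge A+1-\eta_0$. By (10) with $\ell=\bar n/2$, the pair $(i_1,T_1)$ reaches

$$
a_1:=A+2-\eta_0-\eta_1.
$$

*Step 3: passing the acceleration backwards.* Let $j\le k$. Suppose that $(i_j,T_j)$ reaches $a_j\in(0,A+2j]$ at time $t$, and that $i_j\le \bar n/2+\sum_{m<j}2M_m\ell_m$. Put $I:=[t-T_j,t+T_j]$ and $\Lambda(w):=\langle\ddot y_{i_j}\rangle_{t,T_j}$. The windows

$$
J_q:=\{l:\ |l-i_j-2q\ell_j|<\ell_j\},\qquad q=1,\dots,M_j,
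$$

are disjoint, and they lie in $\{1,\dots,n\}$ by (8). We claim that, for some $q$, there is an admissible $w$ that equals $-1$ on $J_q\times I$ and has $\Lambda(w)\ge a_j-\eta_j$.

Suppose first that $\ell_j\ge32bT_j$. Take an admissible $w$ with $\Lambda(w)\ge a_j$ and reset it to $-1$ on $J_1\times I$. Only vehicles with index above $i_j+32bT_j$ are affected. By Lemma 3, $\Lambda$ changes by at most $2^{-32T_j}\le\eta_j$.

Suppose instead that the protocol is linear, so that $\Lambda$ is linear. Let $S$ be its supremum over admissible signals, so that $a_j\le S\le U+1$. Let $S_q$ be its supremum over the admissible signals supported in $J_q\times I$. These supports are disjoint, so $\sum_qS_q\le S$, and $S_q\le S/M_j$ for some $q$. Choose an admissible $w$ with $\Lambda(w)\ge S-S/M_j$, and reset it to $-1$ on $J_q\times I$. This changes $\Lambda$ by at most $2S_q$. The new value is at least $a_j(1-3/M_j)$. It is therefore at least $a_j-\eta_j$, because $M_j\eta_j\ge3\cdot2^j(A+1)\ge3a_j$. This proves the claim.

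Let $i_{j+1}:=i_j+2q\ell_j$ be the center of $J_q$. By (9), its average acceleration differs from that of vehicle $i_j$ by at most $8\bar\gamma M_j\ell_j/T_j^2=\eta_j$. Its disturbance is $-1$ on $I$, so

$$
\langle u_{i_{j+1}}\rangle_{t,T_j}\ge a_j+1-2\eta_j. \tag{11}
$$

If $j<k$, then (10) shows that $(i_{j+1},T_{j+1})$ reaches $a_{j+1}:=a_j+2-2\eta_j-\eta_{j+1}$, and the induction continues. For $j=k$, the right side of (11) equals

$$
A+2k+1-\eta_0-3\sum_{j=1}^k\eta_j>A+2k+1-\delta\ge U .
$$

This contradicts feasibility. Hence (7) is false.

*Step 4: conclusion.* If $b=0$ or the protocol is linear, it follows that $\ell_k<1$. By (6),

$$
r^2\bar\gamma\Big(\frac{c_0n}{r^2\bar\gamma}\Big)^{2^k}<1,\qquad\text{so}\qquad r^2\bar\gamma>(c_0n)^{2^k/(2^k-1)}\ge c_0^2\,n\,\rho_k(n,r,0).
$$

Now let $b\ge1$. The inequality $\ell_k\ge32bT_k$ would give $T_k\ge\bar\gamma/\theta_k\ge1$, hence $\ell_k\ge1$, and hence (7). Therefore $\ell_k<32bT_k$, and $\sigma_1^{2^{k-1}}=\sigma_k<b/r$. By (6), $\bar\gamma>c_0(n/r^2)(r/b)^{2^{1-k}}$. Since also $\bar\gamma\ge1$, both assertions follow. $\square$

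We next construct a protocol that matches these bounds. Each group of vehicles will move like a single vehicle with an input $u_B$ and a disturbance $g_B$. A group can adopt the disturbance of its foremost subgroup. This needs only information from ahead, but it costs two units of input at each level. Alternatively, a group can choose its disturbance, within the range of those of its subgroups, so as to oppose its own input. This needs information from behind, and it costs almost no additional input.

**Proposition 2.** *Let $k\ge1$ be an integer, let $\delta\in(0,1]$, and let $U\ge A+2k-1+\delta$. There is a feasible protocol, with inputs constant on each slot, such that*

$$
\gamma\le c_2\Big(1+\frac n{r^2}\rho_k(n,r,b)\Big),
$$

*where $c_2$ depends only on $A$ and $\delta$. For $b=0$ this protocol is linear.*

*Proof.* Write $\rho:=\rho_k(n,r,b)\ge1$ and $\psi:=n\rho/r^2$.

*Step 1: scales.* For $j\ge1$, define

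$$
\lambda_j:=4^{1-j}\,n\,\rho^{\,1-2^{\min\{j-1,k\}}},\qquad \nu_j:=\begin{cases}r,&j\le k,\\ b,&j>k.\end{cases}
$$

Then $\lambda_1=n$ and $\lambda_{j+1}\le\lambda_j/4$. Let $L\ge1$ be the least index with $\lambda_{L+1}\le1$. If $b=0$, then $\lambda_{k+1}=4^{-k}$, so $L\le k$. If $b\ge1$, then $\rho^{2^k}=(r/b)^2$. In both cases,

$$
\frac{(\lambda_j/\nu_j)^2}{\lambda_{j+1}}=4^{2-j}\psi,\qquad 1\le j\le L. \tag{12}
$$

It follows that $\lambda_j/\nu_j$ decreases by a factor of at least 4 at each step.

Define delays by $T_{L+1}:=0$ and $T_j:=T_{j+1}+\lceil4\lambda_j/\nu_j\rceil$. Then

$$
T_j\le(L+1-j)+6\lambda_j/\nu_j . \tag{13}
$$

Finally, put

$$
\varepsilon:=\frac{\delta}{8(A+2)},\qquad \varepsilon_j:=\varepsilon\big(2^{-j}+2^{-(L+1-j)/2}\big),\qquad \Pi_j:=\Pi_{T_j,\varepsilon_j}.
$$

Note that $\sum_{j=1}^L\varepsilon_j\le4\varepsilon$.

*Step 2: groups.* For $2\le j\le L$, let $d_j$ be the power of two in $[\lambda_j,2\lambda_j)$, and let $d_{L+1}:=1$. Each ratio $d_j/d_{j+1}$ is an integer that is at least 2. Hence

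$$
d_{j+1}\ge\max\{\lambda_{j+1},\,2^{L-j}\},\qquad 1\le j\le L. \tag{14}
$$

Level 1 has a single node $(1,0)$, whose group is the whole platoon. For $2\le j\le L+1$, level $j$ has nodes $(j,a)$ with $0\le a\le\lceil n/d_j\rceil$. The group of $(j,a)$ consists of the vehicles $i$ with $|i-ad_j|<d_j$. Thus $(L+1,i)$ is vehicle $i$ alone. At a level $j\le L$, the indices within a group differ by at most $4\lambda_j$.

For $B=(j,a)$ and $C=(j+1,a')$, define the linear interpolation weights

$$
\alpha_{CB}:=\big(1-|a-a'd_{j+1}/d_j|\big)_+\quad(j\ge2),\qquad \alpha_{CB}:=1\quad(j=1).
$$

They satisfy $\sum_B\alpha_{CB}=1$. Call $C$ a *child* of $B$ if $\alpha_{CB}>0$. The group of a child is contained in that of its parent. The *first child* of $B$, the one of smallest index, contains the foremost vehicle of $B$.

The nodes $(j,0)$ are called *leading*. They are exactly the nodes that contain vehicle 0, and the only parent of $(j+1,0)$ is $(j,0)$.

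Suppose that numbers $f_B$ satisfy $|f_C-\sum_B\alpha_{CB}f_B|\le E_j$ for all $C$ at level $j+1$ and all $1\le j\le L$. Then

$$
|f_{(L+1,i)}-f_{(L+1,i-1)}|\le2\sum_{j=1}^L\frac{E_j}{d_{j+1}} . \tag{15}
$$

To see this, let $s_j$ be the largest difference between adjacent nodes at level $j$, divided by $d_j$, and let $s_1:=0$. Linear interpolation does not increase slopes, so $s_{j+1}\le s_j+2E_j/d_{j+1}$. Summing over $j$ gives (15).

*Step 3: the control law.* Put $\omega_i(\kappa):=\langle w_i\rangle_{\kappa-1,1}$, which depends only on slots $\kappa-2$ and $\kappa-1$. For inputs that are constant on each slot, (2) and (4) give the sampled dynamics

$$
(1-z)^2y_i=Hu_i+\omega_i . \tag{16}
$$

To each node $B$ we attach sequences $u_B$ and $g_B$, which vanish at negative times. Set $u_{(1,0)}:=0$ and $g_{(L+1,i)}:=\omega_i$. For $C$ at level $j+1$, set

$$
u_C:=\sum_B\alpha_{CB}\big[u_B+\Pi_j(g_B-g_C)\big]. \tag{17}
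$$

For $B$ at level $j\le L$, define $g_B$ by one of two rules.

- **(I)** If $j\le k$ or $B$ is leading, then $g_B:=g_C$, where $C$ is the first child of $B$.
- **(II)** Otherwise, let $[\mu-h,\mu+h]$ be the smallest interval that contains $g_C(\kappa)$ for all children $C$ of $B$. Set
$$
g_B(\kappa):=\mu-\operatorname{sat}_h\big(u_B(\kappa+T_j)\big).
$$

Vehicle $i$ applies the input $u_{(L+1,i)}(\kappa)$ on slot $\kappa$.

These definitions are not circular. At step $\kappa$, go through the levels $j=1,\dots,L+1$ in order. At each node compute first $u_B(\kappa)$ and then $g_B(\kappa-T_j)$. The values $g_C(\kappa-T_j)$ of the children were computed at the earlier step $\kappa-T_j+T_{j+1}$.

Leading nodes have $g_B=\omega_0$ and $u_B=0$, so $u_0=0$. If $b=0$, only rule (I) occurs, and the law is linear.

*Step 4: the law is a protocol.* We show, by induction in the order just described, that for every node $B$ at level $j$ and every vehicle $i$ in its group,

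$$
u_B(\kappa)\ \text{ and }\ (g_B-\omega_i)(\kappa-T_j)\ \text{ are known to }(i,\kappa). \tag{18}
$$

The first assertion is trivial at level 1. For a node $C$ at level $j+1$, it follows from (17). Indeed, a vehicle $i$ of $C$ belongs to every parent $B$. Also $g_B-g_C=(g_B-\omega_i)-(g_C-\omega_i)$, and this sequence is needed only up to time $\kappa-T_j$.

The second assertion is trivial at level $L+1$. Let $j\le L$ and put $\kappa':=\kappa-T_j+T_{j+1}$. We may assume $\kappa'\ge0$, since otherwise the quantity vanishes. Let $C$ be a child used by the rule for $B$, and let $l$ be the foremost vehicle of $C$.

Under rule (I) we have $0\le i-l\le4\lambda_j\le r(\kappa-\kappa')$. Under rule (II) we have $|i-l|\le4\lambda_j\le b(\kappa-\kappa')$. In both cases $(l,\kappa')\in K(i,\kappa)$. Now write

$$
(g_C-\omega_i)(\kappa-T_j)=(g_C-\omega_l)(\kappa'-T_{j+1})+(\omega_l-\omega_i)(\kappa-T_j).
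$$

The first term is known to $(l,\kappa')$ by induction, and hence to $(i,\kappa)$ by Lemma 2(a). The second term involves only slots before $\kappa'$, so it is also known to $(i,\kappa)$.

Both rules commute with subtracting a common number from the values of the children. At time $\kappa-T_j$, the only other quantity used by rule (II) is $u_B(\kappa)$, which is known. This proves (18). By Lemma 2(b), the law is generated by a protocol.

*Step 5: feasibility.* Under both rules, $g_B(\kappa)$ lies between the smallest and the largest value of the children. A non-leading node has only non-leading children, so it satisfies $\|g_B\|\le1$. Therefore $\|g_B-g_C\|\le A+2$ for all nodes.

Let $U_j$ be the largest value of $\|u_B\|$ at level $j$. For a child $C$ of a node $B$ at level $j$,

$$
\big|u_B(\kappa)+(g_B-g_C)(\kappa-T_j)\big|\le
\begin{cases}
A+1,&B\text{ leading},\\
U_j+2,&B\text{ not leading},\ j\le k,\\
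\max\{U_j,1\},&B\text{ not leading},\ j>k.
\end{cases}
$$

The first two cases are immediate. In the third, take $\mu$ and $h\le1$ from rule (II) at time $\kappa-T_j$, and write $s:=u_B(\kappa)$. The left side is at most

$$
|s-\operatorname{sat}_h(s)|+|\mu-g_C(\kappa-T_j)|\le(|s|-h)_++h=\max\{|s|,h\}.
$$

Replacing the pure delay $z^{T_j}$ by $\Pi_j$ adds at most $2\varepsilon_j(A+2)$. Since (17) is a convex combination and the node at level 1 is leading, induction gives

$$
U_{j+1}\le A-1+2\min\{j,k\}+2(A+2)\sum_{m\le j}\varepsilon_m\le A+2k-1+\delta\le U .
$$

*Step 6: spacing errors.* Define sequences $y_B$, vanishing at negative times, by $(1-z)^2y_B=Hu_B+g_B$. By (16), $y_{(L+1,i)}$ is the sampled deviation of vehicle $i$. For $C$ at level $j+1$, (17) gives

$$
(1-z)^2\Big(y_C-\sum_B\alpha_{CB}y_B\Big)=(1-H\Pi_j)\sum_B\alpha_{CB}(g_C-g_B).
$$

By Lemma 1, we may apply (15) with $E_j=14(A+2)T_j^2/\varepsilon_j$. Using (12)–(14), we obtain at every integer time

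$$
|x_i-e_i|\le28(A+2)\sum_{j=1}^L\frac{T_j^2}{\varepsilon_jd_{j+1}}
\le\frac{28(A+2)}{\varepsilon}\Big(4\sum_{m\ge1}m^22^{-m/2}+72\,\psi\sum_{j\ge1}2^j4^{2-j}\Big).
$$

Both series converge, so this bound has the required form.

It remains to consider times between samples. By (17), $|u_C-\sum_B\alpha_{CB}u_B|\le3(A+2)$. Then (14) and (15) give $|u_i-u_{i-1}|\le12(A+2)$, so $|\ddot x_i|\le13(A+2)$. Hence $x_i$ differs from the linear interpolant of its samples by at most $13(A+2)/8$. $\square$

We can now state the main result.

**Theorem 1.** *Let $A\ge0$ and $\delta\in(0,1]$. There are $c_1,c_2>0$, depending only on $A$ and $\delta$, such that the following holds. For all integers $k\ge1$, $1\le r\le n$ and $0\le b\le r$, and all $U$ with*

$$
2k-1+\delta\le U-A\le2k+1-\delta, \tag{19}
$$

*the optimal peak errors satisfy*

$$
c_1\le\frac{\Gamma}{1+(n/r^2)\,\rho_k(n,r,b)}\le c_2,\qquad
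c_1\le\frac{\Gamma_{\rm lin}}{1+(n/r^2)\,\rho_k(n,r,0)}\le c_2 .
$$

*Proof.* Combine Propositions 1 and 2. For the upper bound on $\Gamma_{\rm lin}$, note that a protocol for $b=0$ is a protocol for every $b$. $\square$

**Example 1.** Let $A=1$. The optimal peak error is of order $W\tau^2$ times the entry below.

| Input bound | All protocols, $b=r$ | All protocols, $b=1$ | Linear protocols, or $b=0$ |
|---|---|---|---|
| $2<U<4$ | $1+n/r^2$ | $1+n/r$ | $1+n^2/r^2$ |
| $4<U<6$ | $1+n/r^2$ | $1+n/r^{3/2}$ | $1+n^{4/3}/r^2$ |
| $6<U<8$ | $1+n/r^2$ | $1+n/r^{7/4}$ | $1+n^{8/7}/r^2$ |

Fixing the ranges in Theorem 1 shows how much nonlinear control can gain.

**Corollary 1.** *Fix $r$, $b$, $A$ and $U$, with (19) satisfied, and let $n\to\infty$. If $b\ge1$, then $\Gamma=\Theta(n)$ and $\Gamma_{\rm lin}/\Gamma=\Theta(n^{1/(2^k-1)})$. If $b=0$, then $\Gamma$ and $\Gamma_{\rm lin}$ are both $\Theta(n^{2^k/(2^k-1)})$.*

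**Remark 2.** For the pattern $b=1$ of Wu et al. (2022), the optimal order is $1+n/r^{2-2^{1-k}}$. By Proposition 1, delay-free protocols with bounded gains and the same input bound cannot improve on it. This is consistent with their $O(\sqrt{\lceil n/r\rceil})$ estimate, whose constant and gains may depend on $n$.

**Remark 3.** If $U<A+1$, the signal $w_0\equiv A$, $w_1\equiv-1$ shows that $\Gamma=\infty$. The only input bounds for which the order is left undetermined are therefore $U=A+1,A+3,\dots$. At $U=A+2k+1$ with $k\ge1$, monotonicity in $U$ places the optimum between the orders for $k$ and $k+1$.

## 5 An $\mathcal L_\infty$ string stability result

We now let the ranges $r_n$ and $b_n$, and possibly the input bound $U_n$, depend on the platoon length. The bound $A$ stays fixed.

**Definition 2.** The family of platoons is *$\mathcal L_\infty$ string stabilizable* if $\limsup_{n\to\infty}\Gamma<\infty$. It is *linearly* string stabilizable if $\limsup_{n\to\infty}\Gamma_{\rm lin}<\infty$.

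This notion concerns bounded disturbances and zero initial errors, as in Definition 4 of Farnam and Sarlette (2018).

**Theorem 2.** *In (a) and (b), let $U$ be fixed and satisfy (19).*

*(a) If $b_n=r_n$, the family is string stabilizable if and only if $r_n=\Omega(\sqrt n)$.*

*(b) If $b_n$ is bounded, the family is string stabilizable if and only if*

$$
r_n=\Omega\big(n^{2^{k-1}/(2^k-1)}\big).
$$

*(c) If $r_n=\lceil\sqrt n\rceil$ and $b_n\le1$, the family is string stabilizable if and only if*

$$
\liminf_{n\to\infty}\,\big(U_n-2\log_2\log_2n\big)>-\infty .
$$

*For linear string stabilizability, the criteria in (b) and (c) hold for arbitrary $b_n\le r_n$.*

*Proof.* By Theorem 1, we need to decide when $n\rho_k/r_n^2$ is bounded. For $b_n=r_n$ we have $\rho_k=1$, which gives (a). For bounded $b_n\ge1$, the condition is $r_n^{2-2^{1-k}}=\Omega(n)$. For $b_n=0$ or for linear protocols, it is $r_n^2=\Omega(n^{2^k/(2^k-1)})$. Both conditions are equivalent to the one in (b).

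For (c), apply Theorem 1 with $U=A+2k$ and $\delta=1$, and recall that its constants do not depend on $k$. In all the cases considered, $\frac14\le n/r_n^2\le1$ and

$$
n^{2^{-k}}\le\rho_k\le n^{2^{1-k}} .
$$

Along a sequence of input bounds $A+2k_n$, the optimum is therefore bounded exactly when $k_n-\log_2\log_2n$ is bounded below.

For general $U_n$, put $k_n:=\max\{1,\lceil(U_n-A)/2\rceil\}$. Then $U_n\le A+2k_n$, and $U_n\ge A+2(k_n-1)$ whenever $k_n\ge2$. The claim follows because the optimum is nonincreasing in $U$. $\square$

With one follower in range, the forward range needed for string stability is thus of order $n,\ n^{2/3},\ n^{4/7},\dots$ as the input bound increases. No fixed input bound brings it down to $\sqrt n$. With equal forward and backward ranges and nonlinear control, a range of order $\sqrt n$ suffices for every $U>A+1$.

## 6 Conclusions

We have found the order of the least peak spacing error of a constant-spacing platoon in terms of its length, its two communication ranges and its input bound. For linear protocols and for look-ahead protocols, each additional two units of input give the next exponent in the sequence $2,\frac43,\frac87,\dots$. With fixed ranges, nonlinear bidirectional protocols reach the exponent 1 as soon as $U>A+1$.

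The upper bound assumes exact measurements, zero initial errors and unrestricted messages, and the model has no velocity limits. Robustness to sensor noise and model error has not been analyzed. Two further questions remain open: the order at the critical values $U=A+2k+1$, and whether delay-free protocols with bounded gains attain the lower bounds of Proposition 1.
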